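\documentclass[12pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{defi*}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\bPhi}{\overline{\Phi}}

\begin{document}

\title{Contamination Makes Sparse Representation Classification Universally Consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Existing guarantees for the sparse representation classifier (SRC) concern classes that can be separated without error. We study the original $\ell 1$ algorithm when the classes overlap arbitrarily. On clean data of fixed dimension, SRC is consistent only in the degenerate cases where the one-nearest-neighbor rule is. When the same data are observed in high dimension through random erasures or noise, the same algorithm, with its parameter held fixed, attains the Bayes error of the normalized clean data for every distribution. For Lipschitz class probabilities and sufficiently many features it also attains the minimax rate, without knowing the intrinsic dimension. We further prove consistency for latent position graphs with a universal kernel and for stochastic block models of full rank.
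\end{abstract}}

\maketitle

\section{Introduction}
\label{sec:intro}

Expressing a signal through a few columns of a dictionary is a basic operation in data analysis, and $\ell 1$ minimization is the standard way to carry it out \cite{CRT}. Its best-known use in pattern recognition is the sparse representation classifier (SRC) of Wright et al.\ \cite{Wright}. SRC approximates a testing observation by a combination of training observations with small $\ell 1$ norm, and picks the class whose part of the combination leaves the smallest residual. It became popular for its accuracy on corrupted images, and the reason for that accuracy has been debated since \cite{Rigamonti,ZhangYangFeng}.

The usual explanation is that each class occupies its own subspace. A substantial literature gives conditions under which the representation then uses the correct class only, also in the presence of noise or erasures \cite{EV,SEC,WangXu,TV}. Shen, Chen, Dong and Priebe \cite{Shen} argued that such perfect selection is more than classification needs, and posed the statistical question: when does the error of SRC converge to the Bayes error $L^*$? They give consistency results for a screening version of SRC, for independent class subspaces and for certain stochastic block models; see also \cite{Chen}. Their result on random contamination requires that the classes be separated by features that are never contaminated. In all of these models $L^*=0$. We know of no earlier consistency theorem for SRC by $\ell 1$ minimization with overlapping classes.

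There is a good reason to doubt that one exists. When the classes overlap, a local rule must average more and more labels, whereas SRC is designed to use few. We show that this objection is correct for clean data, and that it disappears when every feature is exposed to contamination. In high dimension, contamination adds a multiple of the identity to the Gram matrix, which penalizes the squared norm of the coefficients. Since the observations have unit norm, the $\ell 1$ constraint penalizes the squared distance from the selected signals to the testing signal. These two penalties are the variance and the squared bias of a weighted nearest neighbor rule. SRC therefore balances bias against variance separately at each testing observation.

Parts of this mechanism are known in other settings. Noise acts as a ridge penalty \cite{Bishop,Wager} and shifts the diagonal of a Gram matrix \cite{ElKaroui}, and a ridge penalty spreads $\ell 1$ coefficients over correlated columns \cite{ZouHastie}. The closest result is due to Ferman \cite{Ferman}, who proved that noise makes synthetic control weights diffuse and that they then recover the factor loadings of the target; see also \cite{Hirshberg}. Anava and Levy \cite{AnavaLevy} choose neighbor weights by explicitly minimizing a bias--variance bound. Belkin, Hsu and Mitra \cite{BHM} showed that simplicial interpolation is nearly consistent in high dimension, for uniform designs and smooth class probabilities. Universal consistency in the sense of Stone \cite{Stone} needs more. The class probabilities are merely measurable, and the fluctuations of the noise, which help decide which observations are selected, can be much larger than both penalties. Our main technical task is to prove that this selection is fair.

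Section~\ref{sec:prelim} fixes the notation and recalls the algorithm. Section~\ref{sec:main} contains the results: we characterize consistency on clean data in Section~\ref{sec:clean}, state the universal consistency theorem in Section~\ref{sec:univ}, derive minimax rates in Section~\ref{sec:rate}, and treat networks in Section~\ref{sec:graph}. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:pf} holds the proofs.

\section{Preliminary}
\label{sec:prelim}

\subsection*{Notations}
The training pairs are $(X_i,Y_i)\in\R^m\times[K]$ for $1\le i\le n$, and the testing pair is $(X_0,Y_0)$. Outside Section~\ref{sec:graph} they are independent copies of a pair $(X,Y)$. Observations are scaled to unit norm, and $\cX=[X_1,\ldots,X_n]$. For $\beta\in\R^n$, the vector $\beta^{(k)}$ keeps the entries with $Y_i=k$ and sets the others to zero. The error of a classifier is $L(g_n)=P(g_n(X_0)\ne Y_0)$, and $g_n$ is consistent if $L(g_n)\to L^*$.

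We write $\|\cdot\|$ for the Euclidean norm, $B(z,r)$ for a closed ball, $\circ$ for the entrywise product, $\mathbf 1$ for an indicator, and $\bPhi$ for the upper tail of the standard normal distribution.

\subsection*{Sparse Representation Classification by $\ell 1$}
Algorithm~\ref{alg} gives two standard parametrizations of SRC. The tolerance form is the one in \cite{Wright} and in Algorithm~1 of \cite{Shen}. The parameter is never changed with $n$ or $m$. If there are several minimizers, one is chosen by a measurable rule that ignores the labels and the signs of the observations. If the constraint is infeasible we set $\hat\beta=0$.

\begin{algorithm}
\caption{Sparse Representation Classification by $\ell 1$ Minimization}
\label{alg}
\begin{algorithmic}
\Statex \textbf{Input}: The training pairs, the observation $X_0$, and a tolerance $\epsilon$ or a budget $b_0$.
\Statex \textbf{$\ell 1$ Minimization}: Compute one of
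\begin{align*}
\hat\beta&\in\arg\min\{\|\beta\|_1:\ \|X_0-\cX\beta\|\le\epsilon\} &&\text{(tolerance form)},\\
\hat\beta&\in\arg\min\{\|X_0-\cX\beta\|:\ \|\beta\|_1\le b_0\} &&\text{(budget form)}.
\end{align*}
\Statex \textbf{Classification}: Let $g_n(X_0)$ be the first $k\in[K]$ that minimizes $\|X_0-\cX\hat\beta^{(k)}\|$.
\Statex \textbf{Output}: The label $g_n(X_0)$.
\end{algorithmic}
\end{algorithm}

SRC sees an observation only through the line that it spans. As noted in \cite{Shen}, it cannot separate classes that differ only in scale or sign, so the Bayes error must be computed after this information is removed. Multiplying each signal by an independent random sign does not change the error of SRC in Sections~\ref{sec:clean}--\ref{sec:rate}. In those sections we thus assume, without loss of generality, that \emph{each class has a symmetric distribution}, and $L^*$ refers to that distribution. For non-negative unit vectors such as normalized images, this is the ordinary Bayes error.

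\section{Main Results}
\label{sec:main}

Theorems~\ref{thm:clean} and~\ref{thm:univ} should be read together: they apply the same algorithm to the same signals, without and with contamination. Theorem~\ref{thm:univ} is the main result of the paper.

\subsection{Inconsistency on Clean Data}
\label{sec:clean}
If the observations span at most $d$ dimensions, Algorithm~\ref{alg} has a minimizer with at most $d$ nonzero entries. In this subsection we assume that such a minimizer is returned, which is automatic when the minimizer is unique. Write $\eta_k(x)=P(Y=k\mid X=x)$ and $\eta_{\max}=\max_k\eta_k$.

\begin{thm}
\label{thm:clean}
Let $(X,Y)$ have any fixed distribution with $X$ in a $d$-dimensional subspace. For every $\epsilon\in(0,1)$ or $b_0\in(0,1)$,
\begin{equation}
\label{eq:clean}
\liminf_{n\to\infty}L(g_n)\ \ge\ L^*+E\sum_{k=1}^K\big(\eta_{\max}(X)-\eta_k(X)\big)\,\eta_k(X)^d .
\end{equation}
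SRC is consistent if and only if, almost surely, $\eta_k(X)\in\{0,\eta_{\max}(X)\}$ for every $k$.
\end{thm}

This is also the condition for consistency of the one-nearest-neighbor rule, whose limiting error is $1-E\sum_k\eta_k(X)^2$ \cite{CoverHart,DGL}. For two classes it says that every label is either certain or a fair coin flip. The theorem also applies to contaminated data with $m$ fixed, by taking $d=m$. So the number of features has to grow in any universal consistency result.

\subsection{Universal Consistency under Contamination}
\label{sec:univ}

\begin{defi*}[Latent Signal Model]
Let $\cZ=-\cZ$ be a compact subset of $\R^d$, and let $(Z,Y)$ have a fixed distribution on $\cZ\times[K]$. The signal is $S=W_m(Z)$, where $W_m$ is an odd map from $\cZ$ to the unit sphere of $\R^m$ and, for a constant $\kappa$ and all $z,z'\in\cZ$,
\begin{equation}
\label{eq:W}
\|W_m(z)-W_m(z')\|\ge\frac{\|z-z'\|}{\kappa},\qquad
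\|W_m(z)-W_m(z')\|_\infty\le\frac{\kappa\|z-z'\|}{\sqrt m}.
\end{equation}
We write $\mu$ for the law of $Z$, and put $\eta_k(z)=P(Y=k\mid Z=z)$ and $L^*=1-E\eta_{\max}(Z)$.
\end{defi*}

Equation~\ref{eq:W} says that the signal determines the latent variable and is spread over the features. It holds when $\cZ$ is the unit sphere and $W_m$ is a matrix with orthonormal columns and rows of norm $O(m^{-1/2})$, which is the setting of Theorem~\ref{thm:clean}. It also allows curved manifolds. The classes may overlap in any way, and $\mu$ need not have a density.

\begin{defi*}[Random Contamination]
Let $A$ and $G$ be sub-Gaussian random variables such that $(A,G)$ and $(A,-G)$ have the same law, scaled so that $EA^2+EG^2=1$. Put $a=EA$ and $\rho=a^2$, and assume $0<a<1$. With independent copies $(A_j,G_j)$, independent of the signal and the label, the observation is
\[
X=\tX/\|\tX\|,\qquad \tX_j=A_jS_j+G_j/\sqrt m,\quad 1\le j\le m .
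\]
If $\tX=0$, then $X$ is a fixed unit vector.
\end{defi*}

Erasing each feature with probability $1-\rho$ is the case $A=\mathrm{Bernoulli}(\rho)/\sqrt\rho$, $G=0$. Gaussian noise is the case $A=\sqrt\rho$, $G\sim N(0,1-\rho)$. Replacing a random set of features by symmetric noise is also covered. The excluded value $\rho=1$ corresponds to clean data.

\begin{thm}
\label{thm:univ}
Consider the latent signal model with random contamination. Fix any tolerance with $1-\rho<\epsilon^2<1$, or any budget $0<b_0<1$. Let $n\to\infty$ with $\log n\le m^{\gamma}$ for some $\gamma<1/3$. Then, for every distribution of $(Z,Y)$,
\[
L(g_n)\to L^* .
\]
If each $\eta_k$ is continuous at $\mu$-almost every point, the condition $\log n=o(m)$ suffices.
\end{thm}

The limit is the Bayes error of the \emph{uncontaminated} signal. The theorem covers $m\gg n$, $m=n$, and $n$ any power of $m$, and it allows any fixed fraction of the features to be erased. The budget $b_0=1/2$ works for all contamination levels at once. We do not know whether $\log n=o(m)$ suffices for all measurable $\eta_k$.

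The range of tolerances is essentially the largest possible. If $\epsilon\ge1$, then $\hat\beta=0$. If $\epsilon^2<1-\rho$ and $n=o(m)$, the constraint is infeasible with probability tending to one. Indeed, the noise $\tX_0-aS_0$ has squared norm close to $1-\rho$, and its projection on the span of $S_0,X_1,\ldots,X_n$ has expected squared norm $O(n/m)$.

Contamination can also be added on purpose. Given any classification problem with features $u\in\R^{d-1}$, form $(u,1)$, repeat each coordinate $\lceil\log^4n\rceil$ times, erase each entry with probability $1/2$, normalize, and run Algorithm~\ref{alg} with $b_0=1/2$. The line through $(u,1)$ determines $u$, so this randomized SRC is universally consistent in the classical sense of \cite{Stone}. By Theorem~\ref{thm:clean}, the statement is false without the erasures.

\subsection{Adaptive Minimax Rates}
\label{sec:rate}
The next theorem holds at every sample size and needs no latent variable. Here $\eta_k(s)=P(Y=k\mid S=s)$. Let $r_j$ be the $j$th smallest of the $n$ distances $\min_\pm\|S_0\pm S_i\|$. Let $\mathrm{gap}(s)$ be the smallest positive value of $\eta_{\max}(s)-\eta_k(s)$, or $\infty$ if there is none.

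\begin{thm}
\label{thm:rate}
Let $S$ be a random unit vector with $\|S\|_\infty\le\kappa/\sqrt m$, observed under random contamination, and let each $\eta_k$ be $\Lambda$-Lipschitz on the support of $S$. Fix $\epsilon$ or $b_0$ as in Theorem~\ref{thm:univ}. For all $n\ge2$ and all $m$,
\begin{equation}
\label{eq:oracle}
L(g_n)-L^*\le C\,E\min_{1\le j\le n}\Big(r_j+\frac1{\sqrt j}\Big)+C\Big(\frac{\log n}{m}\Big)^{1/4}.
\end{equation}
Moreover, let $d>0$ and $h=n^{-1/(d+2)}+((\log n)/m)^{1/4}$.
\begin{itemize}
\item If the support can be covered by $C_0r^{-d}$ balls of radius $r$ for every $r\le1$, then $L(g_n)-L^*\le Ch$.
\item If $P(\|S-s\|\le r)\ge r^d/C_0$ for all $s$ in the support and $r\le1$, and $P(\mathrm{gap}(S)\le t)\le C_0t^\alpha$ for some $\alpha\ge0$ and all $t>0$, then $L(g_n)-L^*\le Ch^{1+\alpha}$.
\end{itemize}
The constant $C$ depends only on $K,\Lambda,\kappa$, the law of $(A,G)$ and the parameter of the algorithm, and in the last two bounds also on $C_0,d,\alpha$.
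\end{thm}

The first term of Equation~\ref{eq:oracle} is the standard error bound for the $j$-nearest-neighbor rule on the clean signals, with the best $j$ chosen for each testing observation. Nearest neighbor methods achieve such bounds through an explicit local choice of $j$ \cite{Kpotufe,AnavaLevy}. SRC makes no such choice.

When $m\ge n^{4/(d+2)}\log n$, which includes $m\ge n$ for $d\ge3$ and $n$ large, the two rates are
\[
n^{-1/(d+2)}\qquad\text{and}\qquad n^{-(1+\alpha)/(d+2)} .
\]
These are the minimax rates for Lipschitz binary classification in $d$ dimensions, by \cite{Yang} and, for $0<\alpha\le d$, by \cite[Theorem~3.5]{AT}. Those lower bounds carry over for suitable constants: map the cube into the positive part of a sphere and repeat the coordinates. Thus no classifier has a better worst-case rate, even if it is given the clean signals.

\subsection{Consistency under Latent Position Graphs}
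\label{sec:graph}
The rows of an adjacency matrix are noisy by nature, but their noise level varies with the vertex. The following model allows this.

\begin{defi*}[Heterogeneous Contamination]
Let $(Z_i,Y_i)$, $i\ge0$, be independent and identically distributed, where the law $\mu$ of $Z_i$ has full support in a compact metric space $\cZ$. Define $\eta_k$ and $L^*$ from $(Z_0,Y_0)$ as before. For each $n$, the unit vectors $X_0,\ldots,X_n$ are conditionally independent of the labels given the latent variables, and
\[
\max_{0\le i<j\le n}|\ip{X_i}{X_j}-\ip{v(Z_i)}{v(Z_j)}|\to0\quad\text{in probability},
\]
where $v$ is a continuous map from $\cZ$ to a Hilbert space with $0<\|v(z)\|<1$. A point $z$ is \emph{extreme} if the unit mass at $z$ is the only signed measure $\nu$ on $\cZ$ with total variation at most one and $\int v\,d\nu=v(z)$.
\end{defi*}

\begin{thm}
\label{thm:graph}
Under heterogeneous contamination, suppose that $\mu$-almost every point is extreme and is a continuity point of every $\eta_k$. Then SRC with budget $b_0=1$ is consistent.
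\end{thm}

In a latent position graph, edges appear independently with probabilities $V(Z_i,Z_j)$, where $V:\cZ^2\to(0,1)$ is continuous. The graph may be directed or undirected. Let $X_i$ be the normalized vector of edges from vertex $i$ to the training vertices. Hoeffding's inequality, applied to the degrees and the numbers of common neighbors, shows that the model holds with
\[
v(z)=V(z,\cdot)\Big/\Big(\int V(z,y)\,d\mu(y)\Big)^{1/2}\in L^2(\mu).
\]
Every point is extreme if $\int V(z,\cdot)\,d\nu(z)=0$ forces $\nu=0$. This is true for every universal kernel. It is also true for every stochastic block model with a nonsingular connectivity matrix, where the label may be any noisy function of the block.

For these block models, neither the inequality on the connectivity matrix nor the sign constraint in \cite[Theorem~4]{Shen} is needed. For universal kernels, Tang, Sussman and Priebe \cite{TSP} obtain consistency without continuity of $\eta_k$, using a spectral embedding whose dimension grows at a suitable rate. Theorem~\ref{thm:graph} assumes continuity almost everywhere, but has no dimension to select, which was the aim of \cite{Chen}.

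\section{Examples}
\label{sec:ex}
Both examples are computed in closed form.

\subsection{Two Classes in the Same Subspace}
Let $W$ be an $m\times2$ matrix with orthonormal columns and rows of norm $O(m^{-1/2})$, and let $U$ be standard normal in $\R^2$. Two equally likely classes generate $W\mathrm{diag}(2,1)U$ and $W\mathrm{diag}(1,2)U$. This is a latent subspace mixture in the sense of \cite{Shen} in which the two subspaces coincide. In the direction $(\cos t,\sin t)$ we have $\eta_1=(1+3\cos^2t)/5$, and the angle, folded into $[0,\pi/2]$, has density $2/(5\pi\eta_1\eta_2)$. Hence
\[
L^*=\frac2\pi\arctan\frac12\approx0.295 .
\]
On clean data, Equation~\ref{eq:clean} gives
\[
\liminf L(g_n)\ge\frac4{5\pi}\int_0^{\pi/4}(3-2\eta_1)\,dt=\frac25-\frac6{25\pi}\approx0.324 .
\]
After erasing $90\%$ of the features at random, Theorem~\ref{thm:rate} with $d=\alpha=1$ gives $L(g_n)\le L^*+C(n^{-2/3}+\sqrt{(\log n)/m})$. So for large $n$ and $m\gg\log n$, erasing most of the data strictly lowers the error.

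\subsection{Unequal Contamination Levels}
The common contamination level in Theorem~\ref{thm:univ} cannot simply be dropped. Let two classes have fixed unit signals $s_1,s_2$ with entries $O(m^{-1/2})$ and $\ip{s_1}{s_2}=0.9$. Keep each feature with probability $1/9$ in class $1$ and $4/9$ in class $2$, and let $\log n=o(m)$. This is heterogeneous contamination with $v_1=s_1/3$, $v_2=2s_2/3$ and $L^*=0$.

Take $b_0=1/4$ and a testing observation of class $1$. By Equation~\ref{eq:hetero} below, $\|\hat\beta\|\to0$, and the class totals of the coefficients converge to the minimizer of $\|v_1-p_1v_1-p_2v_2\|$ over $|p_1|+|p_2|\le1/4$. The minimizer is $(0,1/4)$, because $r=v_1-v_2/4$ satisfies $\ip r{v_2}=16/180>11/180=\ip r{v_1}$. Class $1$ is thus misclassified with probability tending to one. With $b_0=1$, SRC is consistent by Theorem~\ref{thm:graph}.

\section{Proofs}
\label{sec:pf}

We absorb the signs of the coefficients into the dictionary. Let $J=\{\pm1,\ldots,\pm n\}$. The index $-i$ carries the negatives of $X_i,\tX_i,S_i,Z_i,G_i$ and the same $A_i,Y_i$, where $A_i,G_i\in\R^m$ now denote the contamination vectors of observation $i$. By symmetry each $\eta_k$ may be taken even. Let $\cW$ be the set of probability vectors $w$ on $J$ with $w_iw_{-i}=0$ for all $i$. Then $\cX\beta=b\sum_{i\in J}w_iX_i$ with $b=\|\beta\|_1$ and $w\in\cW$. We write $(\hat b,\hat w)$ for the pair belonging to $\hat\beta$.

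In both forms of the algorithm,
\begin{equation}
\label{eq:proj}
\hat\beta\ \text{ minimizes }\ \|X_0-\cX\beta\|\ \text{ subject to }\ \|\beta\|_1\le\hat b .
\end{equation}
For the tolerance form, a vector with smaller residual could be shrunk and remain feasible.

Let $\cF$ be generated by all the data except the labels. Let $\Delta$ be $\eta_{\max}-\eta_{g_n(X_0)}$ evaluated at the testing signal, so that $L(g_n)-L^*=E\Delta$. The positive constants $c,C$ may change from line to line and never depend on $n$ or $m$.

\subsection*{Theorem~\ref{thm:clean} Proof}
\begin{proof}
We work in $\R^d$. The distance $\varrho_n=\min_{i\in J}\|X_i-X_0\|$ tends to zero in probability. Put $\bar b=1-\epsilon/2$ or $\bar b=b_0$. When $\varrho_n$ is small, comparison with $\bar b$ times the nearest column shows that $0<\hat b\le\bar b$ and that $r=X_0-\cX\hat\beta$ satisfies $1-\bar b\le\|r\|<1$. We work on this event, and call $i$ active if $\hat w_i>0$.

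Let $u=r/\|r\|$, $t=\max_{i\in J}\ip u{X_i}\ge0$ and $R^2=2-2t$. The open ball with center $u$ and radius $R$ contains no column. By Equation~\ref{eq:proj}, every active column attains the maximum $t$, so it lies on the boundary of this ball. From $X_0=\|r\|u+\hat b\sum\hat w_iX_i$ we get $t'=\ip u{X_0}>0$. Taking the components orthogonal to $u$ gives $1-t'^2\le\bar b^2(1-t^2)$. Hence $t'\ge t$, and then $1-t'\le\bar b^2(1-t)$. That is,
\[
\|X_0-u\|\le\bar bR .
\]
It follows that $\varrho_n\ge(1-\bar b)R$, and every active column is within $2\varrho_n/(1-\bar b)$ of $X_0$.

We now adapt the cone argument of Stone \cite{Stone}. For $0\le j\le n$, say that $j$ \emph{sees} $y=\pm X_i$, with $0\le i\le n$ and $i\ne j$, if $y\ne X_j$ and there is an open ball, with some center $u$ and radius $R$, that has $y$ on its boundary, contains none of the $\pm X_l$ with $l\neq j$, and satisfies $\|X_j-u\|\le\bar bR$. Thus $0$ sees every active column different from $X_0$.

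Suppose that $j\ne j'$ both see $y$, that $\|X_{j'}-y\|\le\|X_j-y\|$, and that the unit vectors from $y$ toward $X_j$ and $X_{j'}$ differ by less than $(1-\bar b)/2$. Consider the point at distance $\|X_j-y\|\le2R$ from $y$ on the ray through $X_{j'}$. Its distance from $X_j$ is less than $(1-\bar b)R$, so it lies in the open ball of $j$. By convexity so does $X_{j'}$, a contradiction. Therefore each $y$ is seen by at most $C$ indices. By exchangeability and symmetry, every measurable $\psi\ge0$ satisfies
\[
E\sum_{y\text{ seen by }0}\psi(y)\le C\,E\psi(X).
\]
Apply this to $\psi=|\eta_k-\tilde\eta_k|$, where $\tilde\eta_k$ is continuous and $E\psi(X)$ is arbitrarily small. There are at most $d$ active columns, and they approach $X_0$. Hence
\[
\sum_{i\text{ active}}|\eta_k(X_i)-\eta_k(X_0)|\to0\quad\text{in probability}.
\]

If all active labels equal $k$, then class $k$ has residual $\|r\|<1$ and all other classes have residual $1$. Given $\cF$, this happens with probability $\prod_{i\text{ active}}\eta_k(X_i)\ge\eta_k(X_0)^d-o_P(1)$. This proves Equation~\ref{eq:clean} and the necessity of the condition.

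For sufficiency, once all active columns are at distance less than $1$ from $X_0$, every class with an active column has residual less than $1$. So $g_n(X_0)$ is an active label. The probability that some active label $k$ has $\eta_k(X_0)=0$ tends to zero, and under the stated condition every other label gives $\Delta=0$.
\end{proof}

\subsection*{Theorem~\ref{thm:univ} Proof}
The proof uses five lemmas. Put $T_i=S_i-S_0$, and for $w\in\cW$ define
\[
D(w)=\sum_{i\in J}w_i\|T_i\|^2,\qquad F(w)=D(w)+\|w\|^2,\qquad F^*=\min_{w\in\cW}F(w).
\]
Also put
\[
\delta=\max_{0\le i<j\le n}|\ip{X_i}{X_j}-\rho\ip{S_i}{S_j}|,\qquad
\delta_n=\sqrt{\frac{\log n}m},\qquad
\phi(b)=1-\rho+\rho(1-b)^2 .
\]
In the tolerance form, define $b_0\in(0,1)$ by $\phi(b_0)=\epsilon^2$. The first lemma is deterministic. It says that SRC minimizes $F$ up to a constant factor and an error of order $\delta$, and then essentially takes a weighted vote.

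\begin{lem}
\label{lem:vote}
Let $p_k=\sum_{i\in J}\hat w_i\mathbf 1\{Y_i=k\}$. There is $c_0>0$ such that, if $F^*+\delta\le c_0$, then $b_0/2\le\hat b\le(1+b_0)/2$ and
\[
|\hat b-b_0|+F(\hat w)+\big(\max_kp_k-p_{g_n(X_0)}\big)\le C(F^*+\delta).
\]
\end{lem}
\begin{proof}
The Gram matrix of $X_0,\ldots,X_n$ is $\rho$ times that of the signals plus $(1-\rho)I$, up to entries of size $\delta$. Since $\ip{S_0}{T_i}=-\|T_i\|^2/2$, for $0\le b\le1$ the squared residual $\|X_0-b\sum w_iX_i\|^2$ is within $4\delta$ of
\begin{equation}
\label{eq:expand}
\phi(b)+\rho b(1-b)D(w)+\rho b^2\Big\|\sum w_iT_i\Big\|^2+(1-\rho)b^2\|w\|^2 .
\end{equation}
The last three terms are non-negative, and their sum is at most $bD(w)+b^2\|w\|^2$. On $[0,(1+b_0)/2]$ the slope of $\phi$ lies between $-2$ and $-\lambda$, where $\lambda=\rho(1-b_0)$.

Let $\chi=F^*+4\delta$ be small, and let $w^*$ attain $F^*$. In the tolerance form the pair $(b_0+\chi/\lambda,w^*)$ is feasible. In the budget form we compare with $(b_0,w^*)$. In either case $\hat b\le b_0+\chi/\lambda$, and the squared residual of $\hat\beta$ is at most $\phi(b_0)+\chi$. Equation~\ref{eq:expand} now gives $\phi(\hat b)\le\phi(b_0)+2\chi$, so $|\hat b-b_0|\le C\chi$. It then gives $cF(\hat w)\le\phi(b_0)-\phi(\hat b)+2\chi\le C\chi$.

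Finally, apply Equation~\ref{eq:expand} to $\hat\beta^{(k)}$, whose $\ell1$ norm is $\hat bp_k$. The squared residual of class $k$ lies between $\phi(\hat bp_k)-4\delta$ and $\phi(\hat bp_k)+F(\hat w)+4\delta$. The bound on the slope of $\phi$ finishes the proof.
\end{proof}

Put $f(z)=\max_k|\eta_k(z)-\eta_k(Z_0)|$ and $\zeta_k=p_k-\sum\hat w_i\eta_k(Z_i)$. When $F^*+\delta\le c_0$, Lemma~\ref{lem:vote} and Hoeffding's inequality give
\begin{equation}
\label{eq:regret}
\Delta\le C(F^*+\delta)+2\sum_{i\in J}\hat w_if(Z_i)+2\max_k|\zeta_k|,\qquad
P(|\zeta_k|\ge t\mid\cF)\le2e^{-2t^2/\|\hat w\|^2}.
\end{equation}
The difficult term is $\sum\hat w_if(Z_i)$. If $\eta_k$ is only measurable, the weights could favor a small set of atypical points close to $Z_0$. To exclude this, we expand the objective to order $\delta_n^2$. For $i\in J\cup\{0\}$ define
\[
\xi_i=\tX_i-aS_i,\qquad N_i=\|\tX_i\|,\qquad U_i=A_i\circ S_0+G_i/\sqrt m .
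\]
Thus $U_i$ is the testing signal under the contamination of observation $i$, and $U_0=\tX_0$.

\begin{lem}
\label{lem:conc}
If $\|S\|_\infty\le C/\sqrt m$, then for each $q>0$ there is $C_q$ such that $P(\delta>C_q\delta_n)\le n^{-q}$ for $n\ge2$, also conditionally on the signals. Under the latent signal model with $n\to\infty$ and $\delta_n\to0$, the following hold with probability tending to one, for all $i\in J$ and $w\in\cW$:
\begin{gather}
|N_0^2-1|+|N_i^2-1|+|\ip{S_0}{\xi_0}|+|\ip{S_0}{\xi_i}|+|\ip{U_0}{\xi_i}|\le C\delta_n,\label{eq:c1}\\
|\ip{\xi_0}{T_i}|+|\ip{U_0-ab_0S_0}{(A_i-a)\circ T_i}|+\big|N_i^2-\|U_i\|^2\big|\le C\delta_n\|T_i\|,\label{eq:c2}\\
c\|w\|-C\delta_n\le\Big\|\sum w_i\xi_i\Big\|\le C(\|w\|+\delta_n).\label{eq:c3}
\end{gather}
\end{lem}
\begin{proof}
Condition on the signals. The entries of $\tX_i,\xi_i,U_i$ have sub-Gaussian norm at most $C/\sqrt m$. Each quantity in Equation~\ref{eq:c1}, and each $\ip{\tX_i}{\tX_j}-\rho\ip{S_i}{S_j}$ with $0\le i<j$, has mean zero. Each is a sum over the features of independent centered terms with sub-exponential norm at most $C/m$. Bernstein's inequality \cite{Vershynin} and a union bound give Equation~\ref{eq:c1}. After normalization they give the claim on $\delta$ when $\delta_n$ is small; otherwise it follows from $\delta\le2$.

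Equation~\ref{eq:W} implies $\|S\|_\infty\le\kappa^2/\sqrt m$ and $\|T_i\|_\infty\le\kappa^2\|T_i\|/\sqrt m$. Also $N_i^2-\|U_i\|^2=\ip{A_i\circ T_i}{\tX_i+U_i}$. So the same argument, with norms $C\|T_i\|/m$, gives Equation~\ref{eq:c2}.

Let $\Xi=[\xi_1,\ldots,\xi_n]$. For a fixed unit vector $\beta$, the entries of $\Xi\beta$ are independent with sub-Gaussian norm at most $C/\sqrt m$, and $E\|\Xi\beta\|^2=1-\rho$. Hence $\|\Xi\beta\|^2$ is within $(1-\rho)/4$ of its mean with probability at least $1-2e^{-cm}$. Let $s=\lfloor c'/\delta_n^2\rfloor$ with $c'$ small. Take a $1/4$-net of the unit sphere on each support of size $\min(s,n)$, with at most $(9n)^s$ points in total. A union bound gives $c\|\beta\|\le\|\Xi\beta\|\le C\|\beta\|$ for all $s$-sparse $\beta$, with probability tending to one. For general $\beta$ with $\|\beta\|_1=1$, sort the entries by magnitude and cut them into blocks of size $s$, as in \cite{CRT}. The Euclidean norms of all blocks after the first sum to at most $s^{-1/2}\le C\delta_n$. The triangle inequality gives Equation~\ref{eq:c3}.
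\end{proof}

Uniform weights on the $j$ nearest latent neighbors of $Z_0$ give $F^*\le1/j+o_P(1)$ for each fixed $j$. So if $\delta_n\to0$, then
\begin{equation}
\label{eq:small}
F^*+\delta\to0\quad\text{and}\quad F(\hat w)\to0\quad\text{in probability}.
\end{equation}
The next lemma shows that the remaining effect of the noise is to give each column a random bonus,
\[
e_i=2\ip{U_0-ab_0S_0}{U_i-aS_0}-\lambda(\|U_i\|^2-1),\qquad\lambda=\rho(1-b_0).
\]
The essential point is that $e_i$ does not involve $Z_i$.

\begin{lem}
\label{lem:bonus}
If $n\to\infty$ and $\delta_n\to0$, then with probability tending to one, for all $w\in\cW$,
\[
cF(\hat w)-\sum\hat w_ie_i\le CF(w)-\sum w_ie_i+C\delta_n^2 .
\]
\end{lem}
\begin{proof}
Work on the events of Lemmas~\ref{lem:vote} and~\ref{lem:conc}. Write $b=\hat b$, $r=X_0-abS_0$, $u_i=X_i-aS_0$ and $Q(w)=\|\sum w_iu_i\|^2$. Since $X_0-b\sum w_iX_i=r-b\sum w_iu_i$, Equation~\ref{eq:proj} shows that $\hat w$ minimizes
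\begin{equation}
\label{eq:bracket}
-2\sum w_i\ip r{u_i}+bQ(w)
\end{equation}
over $\cW$. We have the identities
\begin{align*}
u_i&=aT_i+\xi_i+(N_i^{-1}-1)\tX_i,\qquad \xi_i=U_i-aS_0+(A_i-a)\circ T_i,\\
r&=a(1-b)S_0+\xi_0+(N_0^{-1}-1)U_0\\
&=(U_0-ab_0S_0)+(N_0^{-1}-1)U_0-a(b-b_0)S_0 .
\end{align*}
Put $t_i=\|T_i\|+\delta_n+|b-b_0|\le C$. Equations~\ref{eq:c1} and~\ref{eq:c2} yield
\begin{align*}
-2a\ip r{T_i}&=\rho(1-b)\|T_i\|^2+O(\delta_nt_i),\\
\ip r{\xi_i}&=\ip{U_0-ab_0S_0}{U_i-aS_0}+O(\delta_nt_i),\\
\ip r{\tX_i}&=a\ip r{S_0}+a\ip r{T_i}+\ip r{\xi_i}=\lambda+O(t_i),\\
-2(N_i^{-1}-1)&=\|U_i\|^2-1+O(\delta_nt_i)=O(\delta_n).
\end{align*}
Combining them,
\[
-2\ip r{u_i}=\rho(1-b)\|T_i\|^2-e_i+O(\delta_nt_i).
\]
By Lemma~\ref{lem:vote}, $|b-b_0|\le C(F^*+\delta_n)$. So the objective in Equation~\ref{eq:bracket} equals
\[
\rho(1-b)D(w)+bQ(w)-\sum w_ie_i+O\big(\delta_n\sqrt{D(w)}+\delta_n^2+\delta_nF^*\big).
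\]
Next, $\|\sum w_i(u_i-\xi_i)\|\le\sqrt{D(w)}+C\delta_n$. Equation~\ref{eq:c3} therefore gives
\[
Q(w)\le C(F(w)+\delta_n^2),\qquad\|w\|^2\le C(D(w)+Q(w)+\delta_n^2).
\]
The term $\delta_n\sqrt{D(w)}$ is at most an arbitrarily small multiple of $D(w)$ plus $C\delta_n^2$, and $b$ is bounded away from $0$ and $1$. Hence the objective is at least $cF(\hat w)-\sum\hat w_ie_i-C(\delta_n^2+F^*)$ at $\hat w$, and at most $CF(w)-\sum w_ie_i+C\delta_n^2$ at $w$. As $F^*\le F(w)$, the lemma follows.
\end{proof}

SRC prefers columns with large bonuses, so we need their distribution far into the tail. We use Cram\'er's theorem in the following form \cite[Theorem~2.1]{DJS}. Suppose $H$ has mean zero, variance one, and $k$th cumulant at most $(k-2)!/\Gamma^{k-2}$ in absolute value for all $k\ge3$. Then, with universal constants,
\begin{equation}
\label{eq:cramer}
P(H\ge x)=\bPhi(x)\,e^{O(x^3/\Gamma)}\big(1+O((1+x)/\Gamma)\big),\qquad0\le x\le c\Gamma .
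\end{equation}
Let $\cG$ be generated by $Z_0$ and $U_0$. Given $\cG$, the pairs $(Z_i,e_i)$ for $1\le i\le n$ are independent and identically distributed, their two components are independent, and $(Z_{-i},e_{-i})$ has the same law as $(Z_i,e_i)$. Put $\sigma^2=\mathrm{Var}(e_1\mid\cG)$ and $x_n=2\sqrt{\log n}$.

\begin{lem}
\label{lem:tail}
Let $n\to\infty$ with $\log n\le m^\gamma$ and $\gamma<1/3$. On an event in $\cG$ whose probability tends to one, $c\le\sigma\sqrt m\le C$ and
\[
\tfrac12\bPhi(x)\le P(e_1\ge\sigma x\mid\cG)\le2\bPhi(x)\qquad\text{for all }0\le x\le x_n .
\]
\end{lem}
\begin{proof}
Let $y_j=2(U_{0j}-ab_0S_{0j})$. Given $\cG$, the variable $e_1$ is the sum over $j$ of the independent variables $y_jU_{1j}-\lambda U_{1j}^2$, each minus its mean. If $U,U'$ are independent copies of $U_{1j}$ given $\cG$, the $j$th variance is
\[
\sigma_j^2=\tfrac12E\big[(U-U')^2(y_j-\lambda(U+U'))^2\mid\cG\big].
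\]
Now condition on $Z_0$ only. Then $y_j$ is independent of $(U,U')$ and has variance $4\,\mathrm{Var}(U_{1j})$, so $E\sigma_j^2\ge4\,\mathrm{Var}(U_{1j})^2$. Since $\sum_j\mathrm{Var}(U_{1j})=1-\rho$, we get $E\sigma^2\ge4(1-\rho)^2/m$. The $\sigma_j^2$ are independent and $E\sigma_j^4\le C/m^4$. Chebyshev's inequality gives $c\le m\sigma^2\le C$ with probability tending to one. With probability tending to one we also have $\sum y_j^2\le C$ and $\max|y_j|\le C\sqrt{(\log m)/m}$.

On this event, and given $\cG$, the $j$th centered summand has sub-exponential norm at most $\nu_j=C(|y_j|/\sqrt m+1/m)$. Its moment generating function is within $1/2$ of $1$ on the complex disc of radius $c/\nu_j$. By Cauchy's estimate for the logarithm, its $k$th cumulant is at most $k!(C\nu_j)^k$ in absolute value. Since $\sum\nu_j^2\le C\sigma^2$ and $\max\nu_j\le C\sigma\sqrt{(\log m)/m}$, Equation~\ref{eq:cramer} applies to $e_1/\sigma$ with $\Gamma=c\sqrt{m/\log m}$. Finally, $x_n^3/\Gamma\to0$ because $\gamma<1/3$.
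\end{proof}

The last lemma concerns an arbitrary measure. It shows that most points have a doubling property at the radius where the mass of a ball reaches a prescribed decreasing threshold.

\begin{lem}
\label{lem:cover}
Let $\theta:(0,\infty)\to(0,\infty)$ be continuous with $r^2\theta(r)$ non-increasing. For $z\in\cZ$, let $R(z)$ be the smallest $r>0$ with $n\mu(B(z,r))\ge\theta(r)$. Then for all $l\ge1$ and $M>0$,
\[
\mu\big\{z:\ n\mu(B(z,lR(z)))>M\theta(R(z))\big\}\le6(13l)^d/M .
\]
\end{lem}
\begin{proof}
The function $\theta$ decreases from $\infty$ to $0$, so $R(z)$ exists. Since $\theta(R(z))\le n$, it is bounded away from zero. By continuity of $\theta$, the \emph{open} ball of radius $R(z)$ about $z$ has mass at most $\theta(R(z))/n$.

Call the set in the lemma $\mathcal E$. Choose $z_1,z_2,\ldots\in\mathcal E$ as follows, writing $R_j=R(z_j)$ and $B_j=B(z_j,lR_j)$. Among the $z\in\mathcal E$ for which $B(z,lR(z))$ misses $B_1,\ldots,B_{j-1}$, take $z_j$ with $\theta(R_j)$ at least half the supremum of $\theta(R(z))$. The balls are disjoint and $\cZ$ is compact, so the process stops.

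Assign $z\in\mathcal E$ to the first $j$ for which $B(z,lR(z))$ meets $B_j$. Then $z$ was available at step $j$, so $\theta(R(z))\le2\theta(R_j)$. The monotonicity of $r^2\theta(r)$ gives $R(z)\ge R_j/2$, and hence $\|z-z_j\|\le3lR(z)$.

For $k\ge0$, let $\mathcal E_{jk}$ consist of the points assigned to $j$ with $2^{k-1}R_j\le R(z)<2^kR_j$. These points satisfy $\theta(R(z))\le4^{1-k}\theta(R_j)$. A maximal subset of $\mathcal E_{jk}$ with mutual distances at least $2^{k-1}R_j$ has at most $(13l)^d$ points, by comparing volumes. The open balls of radius $R(z)$ about its points cover $\mathcal E_{jk}$. Therefore
\[
n\mu(\mathcal E)\le(13l)^d\sum_j\sum_{k\ge0}4^{1-k}\theta(R_j)\le\frac{6(13l)^d}M\sum_jn\mu(B_j)\le\frac{6(13l)^d}M\,n .\qedhere
\]
\end{proof}

We can now prove Theorem~\ref{thm:univ}.
\begin{proof}
By Equations~\ref{eq:regret} and~\ref{eq:small}, it suffices to show that $\sum\hat w_if(Z_i)\to0$ in probability. We have $\sum\hat w_i\|Z_i-Z_0\|^2\le\kappa^2D(\hat w)\to0$ in probability. This settles the case where the $\eta_k$ are almost everywhere continuous, under the condition $\delta_n\to0$ alone. We turn to the general case.

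\emph{Step 1: the scale.} Apply Lemma~\ref{lem:cover} with
\[
\theta(r)=\Big[r^2\,\bPhi\Big(\frac1{\sqrt m\,r^2}\Big)\Big]^{-1},
\]
and put $R=R(Z_0)$ and $\tau=1/(\sqrt mR^2)$. For fixed $r$, $\theta(r)$ stays bounded, while $n\mu(B(Z_0,r))\to\infty$ almost surely. So $R\to0$ almost surely. We work on the event of Lemma~\ref{lem:tail} intersected with $\{R\le1\}$, which belongs to $\cG$. There $\theta(R)\le n$ gives $\bPhi(\tau)\ge1/n$. Hence $\tau\le\sqrt{2\log n}\le x_n$, and
\[
R^2\ge(2m\log n)^{-1/2}\ge\delta_n^2\quad\text{for large }n .
\]

\emph{Step 2: a competitor.} Let $I$ be the set of $1\le i\le n$ with $\|Z_i-Z_0\|\le R$ and $e_i\ge\sigma\tau$. Given $\cG$, its size is binomial with mean at least $\theta(R)\bPhi(\tau)/2=1/(2R^2)$. So $|I|\ge1/(4R^2)$ with probability tending to one. The uniform weights $w$ on $I$ then have $F(w)\le CR^2$ and $\sum w_ie_i\ge\sigma\tau$. Put $V_i=(e_i-\sigma\tau)/R^2$. By Lemma~\ref{lem:bonus} and Equation~\ref{eq:W}, there is $c_1>0$ such that, with probability tending to one,
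\[
c_1\sum\hat w_i\frac{\|Z_i-Z_0\|^2}{R^2}+c_1\frac{\|\hat w\|^2}{R^2}-\sum\hat w_iV_i\le C .
\]
Fix $M\ge1$, on which no constant below depends, and put $\psi(z)=Mf(z)-c_1\|z-Z_0\|^2/R^2$. Maximizing over each $\hat w_i\ge0$ separately,
\begin{align}
M\sum\hat w_if(Z_i)&\le C+\sum_{i\in J}\Big(\hat w_i(\psi(Z_i)+V_i)-\frac{c_1\hat w_i^2}{R^2}\Big)\nonumber\\
&\le C+\frac{R^2}{4c_1}\sum_{i\in J}(\psi(Z_i)+V_i)_+^2 .\label{eq:dual}
\end{align}
The right side no longer involves the solution of the $\ell1$ problem.

\emph{Step 3: integrating out the bonuses.} For all $\tau>0$ and all real $t$,
\begin{equation}
\label{eq:gauss}
\bPhi(\tau+t/\tau)\le7\,\bPhi(\tau)e^{-t}.
\end{equation}
For $\tau\ge1$, the normal density $\varphi$ satisfies $\varphi(y)\le\varphi(\tau)e^{-\tau(y-\tau)}$ for all $y$; integrate and use $\varphi(\tau)/\tau\le2\bPhi(\tau)$. For $\tau<1$, use $\bPhi(y)\le e^{\tau^2/2-\tau y}$ and $\bPhi(1)>1/7$.

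Let $\omega=\sigma\sqrt m\in[c,C]$. The event $V_i\ge t$ is the event $e_i/\sigma\ge\tau+t/(\omega\tau)$. By Lemma~\ref{lem:tail}, $P(x\le e_i/\sigma\le x_n\mid\cG)\le2\bPhi(x)$ for every real $x$; the cases $x<0$ and $x>x_n$ are trivial. So Equation~\ref{eq:gauss} gives
\[
P(V_i\ge t,\ e_i\le\sigma x_n\mid\cG)\le14\,\bPhi(\tau)e^{-t/\omega}\qquad\text{for all real }t .
\]
Integrating this tail, for every real $y$,
\[
E\big[(y+V_i)_+^2\mathbf 1\{e_i\le\sigma x_n\}\mid\cG\big]\le28\,\omega^2\bPhi(\tau)e^{y/\omega}.
\]
All $2n$ bonuses are at most $\sigma x_n$, except with conditional probability at most $4n\bPhi(x_n)\le4/n$. We may therefore replace the last term of Equation~\ref{eq:dual} by $\Sigma/(4c_1)$, where
\[
\Sigma=R^2\sum_{i\in J}(\psi(Z_i)+V_i)_+^2\mathbf 1\{e_i\le\sigma x_n\}.
\]
Use the independence of $Z_i$ and $e_i$, the identity $R^2\bPhi(\tau)=1/\theta(R)$, and the bound $e^{CMf}\le1+e^{CM}f$ for $0\le f\le1$. We obtain
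\begin{equation}
\label{eq:Sigma}
E[\Sigma\mid\cG]\le CH_n\,(1+e^{CM}\bar f_n),
\end{equation}
where, for a constant $c_2>0$ and $k_n(z)=\exp(-c_2\|z-Z_0\|^2/R^2)$,
\[
H_n=\frac n{\theta(R)}\int k_n\,d\mu,\qquad\bar f_n=\frac{\int fk_n\,d\mu}{\int k_n\,d\mu}.
\]

\emph{Step 4: the latent distribution.} We claim that $H_n$ is bounded in probability and that $\bar f_n\to0$ almost surely.

By Lemma~\ref{lem:cover} and a union bound, outside an event of probability $C/t$ we have $n\mu(B(Z_0,lR))\le t\,l^{d+2}\theta(R)$ for all integers $l\ge1$. In that case $H_n\le t\sum_ll^{d+2}e^{-c_2(l-1)^2}\le Ct$. Thus $P(H_n>M_0)\le C/M_0$ for all $n$ and $M_0>0$.

By the Lebesgue--Besicovitch differentiation theorem, which holds for every finite Borel measure on $\R^d$ \cite{EG}, the $\mu$-average of $f$ over $B(Z_0,r)$ tends to zero as $r\to0$, almost surely. Fix $r_0>0$. The restriction of $k_n$ to $B(Z_0,r_0)$ is a positive mixture of indicators of balls $B(Z_0,r)$ with $r\le r_0$. The complement of $B(Z_0,r_0)$ carries at most a fraction
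\[
\exp\big(-3c_2r_0^2/(4R^2)\big)\big/\mu(B(Z_0,r_0/2))
\]
of $\int k_n\,d\mu$, which tends to zero. Letting $r_0\to0$ proves the claim.

Since $\sum\hat w_if(Z_i)\le1$, Equations~\ref{eq:dual} and~\ref{eq:Sigma} now give
\[
\limsup_{n\to\infty}E\sum\hat w_if(Z_i)\le\frac C{M_0}+\frac{C(1+M_0)}M .
\]
Let $M\to\infty$ and then $M_0\to\infty$.
\end{proof}

\subsection*{Theorem~\ref{thm:rate} Proof}
\begin{proof}
Lemma~\ref{lem:vote}, Equation~\ref{eq:regret} with $Z_i=S_i$, and the first statement of Lemma~\ref{lem:conc} do not use the latent signal model. The Lipschitz condition gives $\sum\hat w_if(S_i)\le\Lambda\sqrt{D(\hat w)}$. Hence
\[
E[\Delta\mid\cF]\le C\sqrt{F^*+\delta}
\]
when $F^*+\delta\le c_0$, and otherwise this holds because $\Delta\le1$. Uniform weights on the $j$ nearest signals, each with its better sign, give $F^*\le r_j^2+1/j$. Also $E\sqrt\delta\le C\sqrt{\delta_n}+C/n$, and $1/n\le j^{-1/2}$ for every $j\le n$. This proves Equation~\ref{eq:oracle}.

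Let $r=n^{-1/(d+2)}$, let $\mu$ be the law of $S$, and let $N$ count the training signals in $B(S_0,2r)$. The minimum in Equation~\ref{eq:oracle} is at most $2r+3(N+1)^{-1/2}$. Since $N$ is conditionally binomial,
\[
E\frac1{N+1}\le\int\frac{d\mu(s)}{n\mu(B(s,2r))}\le\frac{C_0r^{-d}}n=C_0r^2,
\]
because each covering ball contributes at most $1/n$. Jensen's inequality gives the first rate.

For the second rate we may assume that $h$ is small. Given $S_0$, the ball $B(S_0,r)$ contains at least $r^{-2}/(2C_0)$ training signals, except with probability $e^{-c/r^2}$. Together with Lemma~\ref{lem:conc} for $q=1+\alpha$, this gives $F^*+\delta\le Ch^2$ outside an event in $\cF$ of probability at most $Ch^{1+\alpha}$. Off that event, Equation~\ref{eq:regret} gives $P(\Delta\ge t\mid\cF)\le Ce^{-t/h}$ for all $t\ge0$. Since $\Delta$ is either zero or at least $\mathrm{gap}(S_0)$,
\[
E[\Delta\mid\cF]\le Ch\,e^{-\mathrm{gap}(S_0)/(2h)} .
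\]
Finally, $Ee^{-\mathrm{gap}(S_0)/(2h)}=\int_0^\infty P(\mathrm{gap}(S_0)\le2ht)\,e^{-t}\,dt\le Ch^\alpha$.
\end{proof}

\subsection*{Theorem~\ref{thm:graph} Proof}
\begin{proof}
Write $v_i=v(Z_i)$. Uniformly over $\|\beta\|_1\le1$,
\begin{equation}
\label{eq:hetero}
\|X_0-\cX\beta\|^2=1-\|v_0\|^2+\Big\|v_0-\sum_{i=1}^n\beta_iv_i\Big\|^2+\sum_{i=1}^n(1-\|v_i\|^2)\beta_i^2+o_P(1).
\end{equation}
By compactness, $1-\|v_i\|^2\ge c$. Compare $\hat\beta$ with the uniform weights on the $j$ nearest latent neighbors of $Z_0$, and let $n\to\infty$ and then $j\to\infty$. As in \cite[Proposition~3.1]{Ferman}, this gives
\[
\Big\|v_0-\sum\hat\beta_iv_i\Big\|+\|\hat\beta\|\to0\quad\text{in probability}.
\]
Every subsequence has a further subsequence along which this holds almost surely, and it suffices to prove $E\Delta\to0$ along the latter.

Let $\nu_n^+$ and $\nu_n^-$ put the masses $(\hat\beta_i)_+$ and $(-\hat\beta_i)_+$ at $Z_i$. Any weak limit point $(\nu^+,\nu^-)$ has combined mass at most one and satisfies $\int v\,d(\nu^+-\nu^-)=v_0$. Since $Z_0$ is extreme, $\nu^+-\nu^-$ is the unit mass at $Z_0$, and the bound on the mass forces $\nu^-=0$. By compactness, $\nu_n^+$ converges weakly to the unit mass at $Z_0$, and $\nu_n^-\to0$. Consequently, almost surely,
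\[
\sum|\hat\beta_i|\,\|v_i-v_0\|\to0,\qquad\sum\hat\beta_i\eta_k(Z_i)\to\eta_k(Z_0).
\]
Since $\|\hat\beta\|\to0$, Chebyshev's inequality given $\cF$ shows that $\sum\hat\beta_i\mathbf 1\{Y_i=k\}\to\eta_k(Z_0)$ in probability. By Equation~\ref{eq:hetero}, the squared residual of class $k$ converges in probability to
\[
1-\|v_0\|^2+\|v_0\|^2(1-\eta_k(Z_0))^2 .
\]
This is strictly decreasing in $\eta_k(Z_0)\in[0,1]$. Hence $\Delta\to0$ in probability, and $E\Delta\to0$.
\end{proof}

\end{document}
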